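Claude

*Autonomous unpublished manuscript*

Research article

# Performance limits of the convex non-convex total variation denoising model with a rank-deficient matrix parameter

**Abstract:** Zhu et al. analyzed the convex non-convex total variation (CNC-TV) denoising model and proposed taking its matrix parameter $B$ proportional to a left inverse of the difference matrix $D$. We determine how much this design can gain and lose against anisotropic TV on periodic square images with $n$ pixels. First, among all matrices of rank at most $n-1+j$, the largest fraction of TV's contrast loss that can be restored on every image, in the limit of large contrast, has exact order $1/\log(2+n/(j+1))$. In particular, no left inverse guarantees more than $O(1/\log n)$. Second, for the pseudo-inverse design and any fixed non-convexity level $\gamma\in(0,1]$, we construct a staircase image on which CNC-TV has mean squared error at least $c\sigma^2$ for every regularization parameter, while TV attains $O(\sigma^2n^{-1/2})$. Here $\sigma$ is the noise level, and the image has dynamic range of order $\sigma\sqrt n/\gamma$. Finally, at a common regularization parameter, the largest possible ratio of the two mean squared errors has exact order $n$.

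**Keywords:** total variation regularization; convex non-convex strategy; lower bounds; loss of contrast; image denoising

**Mathematics Subject Classification:** 62G05, 65K10, 68U10

## 1. Introduction

In image denoising, one estimates an image $\theta^*\in\mathbb R^n$ from
$$y=\theta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\quad\sigma>0. \tag{1.1}$$
Total variation (TV) regularization [2] preserves edges but lowers their contrast [3]. The convex non-convex (CNC) strategy [4–6] counters this loss by subtracting a generalized Moreau envelope (GME) from the penalty. The resulting estimator minimizes
$$\frac12\|y-\theta\|_2^2+\lambda\Psi_B(D\theta), \tag{1.2}$$
where $D$ is the first-order difference matrix, $\lambda>0$, and
$$\Psi_B(x)=\|x\|_1-S_B(x),\qquad S_B(x)=\min_v\Big\{\|v\|_1+\frac12\|B(x-v)\|_2^2\Big\}.$$
The choice $B=0$ gives TV. The cost (1.2) is convex if $\lambda D^TB^TBD\preceq I$, and strongly convex if this inequality is strict.

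Zhu, Zeng, Chen, Zhou and Zou [1] stated an oracle inequality for this model and concluded that it improves on TV when the jumps of $\theta^*$ are large. To secure convexity, they proposed in [1, Eq (3.4)] the design
$$BD=\sqrt{\gamma/\lambda}\,P,\qquad 0<\gamma\le1. \tag{1.3}$$
Our $\lambda$ is $n$ times theirs, and $\gamma$ corresponds to their $\zeta^2$. Since $D$ annihilates constants, we have replaced their identity matrix by the orthogonal projection $P$ onto mean-zero images. The solution of (1.3) with the least Frobenius norm is
$$B=\sqrt{\gamma/\lambda}\,D^\dagger. \tag{1.4}$$

Although $D$ is written as a square matrix in [1], an image has about $2n$ differences. A solution of (1.3) has only $n$ rows, so it has a large kernel. We show that this kernel limits the performance of the estimator. Our contributions, for periodic images unless stated otherwise, are as follows:

- **The possible gain.** We find, up to constants and for every rank bound from $n-1$ to $2n$, the fraction of TV's contrast loss that can be restored on all images in the limit of large contrast (Theorem 3.1). For the design (1.3), the best fraction has order $1/\log n$.
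- **An example.** For the design (1.4) with fixed $\gamma$, we give an image with steps of order $\sigma/\gamma$ on which TV has mean squared error $O(\sigma^2n^{-1/2})$. With high probability, CNC-TV has error at least $c\sigma^2$ per pixel on this image, even if $\lambda$ is chosen with knowledge of $y$ and $\theta^*$ (Theorem 4.1).
- **The possible loss.** At the same $\lambda$, no matrix $B$ has more than $625n$ times the mean squared error of TV. The design (1.4) attains the order $n$ for every $\gamma\in(0,1]$, with periodic or free boundaries (Theorem 4.2 and Proposition 4.1).

Section 2 gives preliminaries and related work. Section 3 treats the gain, Section 4 treats the loss, and Section 5 concludes.

**Notation:** Images have $n=N^2$ pixels, where $N\ge64$ is a power of two. Except in Section 4.3, the boundary is periodic, as in the fast implementation of [1]. Thus $D\in\mathbb R^{2n\times n}$ lists the horizontal and vertical forward differences. A *field* is a vector indexed by the edges of the grid. We write $A^\dagger$, $\ker A$, $\operatorname{ran}A$, $\|A\|_F$ and $\|A\|_\infty$ for the pseudo-inverse, kernel, range, Frobenius norm and $\ell_\infty$ operator norm of $A$. The letters $c,C$ denote positive absolute constants. Finally,
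$$\mathrm{MSE}_B(\lambda,\theta^*)=\frac1n\mathbb E\|\hat\theta-\theta^*\|_2^2,$$
where $\hat\theta$ is any measurable choice of a stationary point of (1.2).

## 2. Preliminaries and related work

### 2.1. GME-TV regularization

The penalty $\Psi_B$ is due to Selesnick [4]. Convexity-preserving choices of $B$ in the presence of a linear operator are constructed in [7, 8]. One can also take the envelope over images instead of fields [6, 9]. In two dimensions this gives a different penalty, to which our lower bounds do not apply.

We recall some standard facts. By Fenchel duality,
$$S_B(x)=\max\Big\{\langle B^Ta,x\rangle-\frac12\|a\|_2^2:\ \|B^Ta\|_\infty\le1\Big\}. \tag{2.1}$$
The maximizer $a$ is unique, and $\nabla S_B(x)=B^Ta$. A stationary point of (1.2) is a solution of
$$y-\hat\theta=\lambda D^T(s-z),\qquad s\in\partial\|\cdot\|_1(D\hat\theta),\quad z=\nabla S_B(D\hat\theta). \tag{2.2}$$
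Each pixel meets at most four edges, and $\langle y-\hat\theta,\hat\theta\rangle=\lambda\langle s-z,D\hat\theta\rangle\ge0$. Hence
$$\|y-\hat\theta\|_2\le\min\{8\lambda N,\ \|y\|_2\}. \tag{2.3}$$

Define the convex sets
$$K=\{D^Tz:\|z\|_\infty\le1\},\qquad K_B=\{D^Tz:\ z\in\operatorname{ran}B^T,\ \|z\|_\infty\le1\}.$$
The support function of $K$ is $\|D\theta\|_1$. By linear programming duality, that of $K_B$ is
$$T_B(\theta)=\max_{q\in K_B}\langle q,\theta\rangle=\min_{v\in\ker B}\|D\theta-v\|_1. \tag{2.4}$$

For the design (1.4), we have $\operatorname{ran}B^T=\operatorname{ran}D$ and $\ker B=\ker D^T$, and the maximizer in (2.1) has mean zero. Substituting $q=\lambda D^TB^Ta=\sqrt{\gamma\lambda}\,a$ gives
$$\lambda S_B(D\theta)=\max_{q\in\lambda K_B}\Big\{\langle q,\theta\rangle-\frac{\|q\|_2^2}{2\gamma}\Big\}.$$
Consequently, for this design,
$$\lambda D^T\nabla S_B(D\theta)=\operatorname{proj}_{\lambda K_B}(\gamma\theta), \tag{2.5}$$
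where proj denotes Euclidean projection.

### 2.2. Earlier performance bounds

Hütter and Rigollet [10] proved sharp oracle inequalities for TV, and Varma et al. [11] extended them to separable non-convex penalties. Lower bounds for TV were obtained by Fan and Guan [12] on the line, and by Chatterjee and Goswami [13] and Zhang [14] for rectangular partitions of the grid. We are not aware of an earlier published lower bound comparing convex GME-TV with TV.

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme eigenvalues of $B^TB$. Apart from a noise term, the bound on $\|\hat\theta-\theta^*\|_2^2$ stated in [1, Eq (3.32)] is
$$2\lambda\Psi_{\sqrt{\sigma_{\max}}I}(D\theta^*)+2\lambda\Psi_{\sqrt{\sigma_{\min}}I}(D\theta^*). \tag{2.6}$$
If $\sigma_{\min}>0$, this stays bounded as the jumps grow. Under (1.3), however, $\sigma_{\min}=0$ and the second term equals $2\lambda\|D\theta^*\|_1$. Theorem 4.1 shows that a term of this order is necessary for (1.4) with fixed $\gamma$. Our proofs do not use the results of [1].

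### 2.3. Flows and cuts on the grid

The transpose of a left inverse of $D$ assigns to each mean-zero image a field with that divergence. It is therefore a linear oblivious routing. Logarithmic lower bounds for routing on grids go back to [15, 16], and Bourgain and Brezis [17] proved a continuum obstruction to solving the divergence equation linearly. The corresponding projections in $\ell_1$ are studied in [18].

We therefore do not claim the geometric content of the case $j=0$ of Theorem 3.1 as new. The theorem connects it to CNC-TV and determines how the obstruction decays when $j$ arbitrary dimensions are added. In that setting the routing need no longer be linear.

We use the coarea formula $\|D\theta\|_1=\int\|D\mathbf 1_{\{\theta>\tau\}}\|_1\,d\tau$ and a standard isoperimetric inequality.

**Lemma 2.1.** *Let $S$ be a subset of an $L\times L$ square $A$. If $\beta$ edges inside $A$ join $S$ to $A\setminus S$, then $\min\{|S|,|A\setminus S|\}\le\beta^2$.*

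*Proof.* This is clear if $\beta\ge L$. Otherwise, some row and some column contain no such edge. All uncut rows and columns then lie on the same side. The other side is contained in the product of the cut rows and the cut columns. ∎

## 3. How much contrast can be restored

### 3.1. The limit of large contrast

We measure the loss of contrast on the image $t\theta$ by the component of the bias along $\theta$.

**Proposition 3.1.** *Fix any $B$, $\lambda$ and $\theta$, and let $\theta^*=t\theta$. Then*
$$\lim_{t\to\infty}\langle\theta^*-\mathbb E\hat\theta,\theta\rangle=\lambda\big(\|D\theta\|_1-T_B(\theta)\big). \tag{3.1}$$

*Proof.* Fix $\varepsilon$. By (2.3), $\hat\theta/t\to\theta$. In (2.2) we have $\langle s,D\hat\theta\rangle=\|D\hat\theta\|_1$. By (2.1), there is a constant $C_B$ depending only on $B$ such that
$$T_B(\hat\theta)-C_B\le S_B(D\hat\theta)\le\langle z,D\hat\theta\rangle\le T_B(\hat\theta).$$
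Since $s$ and $z$ are bounded, dividing by $t$ gives
$$\langle s,D\theta\rangle\to\|D\theta\|_1,\qquad\langle z,D\theta\rangle\to T_B(\theta). \tag{3.2}$$
Now pair (2.2) with $\theta$ and use bounded convergence. ∎

For TV, the limit (3.1) is $\lambda\|D\theta\|_1$. This motivates the following definition.

**Definition 3.1.** The *restoration ratio* of $B$ is
$$\omega(B)=\min_{D\theta\ne0}\frac{T_B(\theta)}{\|D\theta\|_1}\in[0,1].$$

It is the fraction of TV's limiting contrast loss that $B$ restores on every image. It depends only on $\ker B$ and equals $1$ if $B$ is injective. Comparing support functions shows that
$$\omega(B)\ge1/\Lambda\quad\Longleftrightarrow\quad K\subset\Lambda K_B. \tag{3.3}$$

### 3.2. The sharp dependence on the rank

**Theorem 3.1.** *For every integer $0\le j\le n+1$,*
$$\frac{c}{\log\big(2+\frac n{j+1}\big)}\le\sup_{\operatorname{rank}B\le n-1+j}\omega(B)\le\frac{C}{\log\big(2+\frac n{j+1}\big)}. \tag{3.4}$$
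*The upper bound requires no convexity, and the lower bound is achieved with a strongly convex cost. In particular, every solution of (1.3) has $\omega(B)\le C/\log n$. The solution (1.4) has $\omega(B)\ge c/\log n$.*

*Proof.* Steps 1–4 prove the upper bound, and Step 5 proves the lower bound.

**Step 1. A linear choice of fields.** We may assume that $\Lambda=1/\omega(B)$ is finite. Let $Z=\operatorname{ran}B^T$ and $W=Z\cap\ker D^T$. By (3.3), $D^T$ maps $Z$ onto the mean-zero images, so $\dim W\le j$.

For a mean-zero image $q$, let $Rq$ be the unique element of $Z\cap W^\perp$ with $D^TRq=q$. The map $R$ is linear. By (3.3) and $Rq\perp W$, every $q\in aK$ with $a>0$ satisfies
$$\min_{v\in W}\|Rq+v\|_\infty\le a\Lambda,\qquad\|Rq\|_2^2\le2na^2\Lambda^2. \tag{3.5}$$

Let $k$ be the largest positive integer with $(j+1)k^24^{k+2}\le n$. If there is none, then $n/(j+1)<64$ and the bound $\omega(B)\le1$ suffices. Otherwise $k\ge c\log(2+n/(j+1))$. Put
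$$L=2^{k+2},\qquad J=n/L^2,$$
so that $jk^2\le J$. Divide the image into $J$ dyadic blocks of side $L$.

**Step 2. Haar functions.** Let $\ell$ range over the $k$ values $8,16,\dots,L$, and let $\mathcal Q_\ell$ be the set of dyadic squares of side $\ell$. For $Q\in\mathcal Q_\ell$, let $\psi_Q$ equal $1/\ell$ on the left half of $Q$, $-1/\ell$ on the right half, and $0$ elsewhere. We write $e\in Q$ if the edge $e$ starts in $Q$.

Taking partial sums along rows shows that $\sum_{Q\in\mathcal Q_\ell}\pm\psi_Q\in\frac12K$ for all choices of signs. Averaging (3.5) over the signs yields
$$\sum_{Q\in\mathcal Q_\ell}\|R\psi_Q\|_2^2\le n\Lambda^2/2. \tag{3.6}$$

On the left half of $Q$, let $\phi_Q$ be the graph distance to the outermost layer of that half. Set $\phi_Q=0$ elsewhere. The field $D\phi_Q$ is bounded by $1$ and supported inside $Q$, and the entries of $\phi_Q$ sum to at least $c_1\ell^3$ for an absolute constant $c_1>0$. Therefore
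$$c_1\ell^2\le\langle\psi_Q,\phi_Q\rangle=\langle R\psi_Q,D\phi_Q\rangle\le\sum_{e\in Q}|(R\psi_Q)_e|. \tag{3.7}$$

**Step 3. One chain of squares per block.** In block $i$, choose an edge $e_i$ uniformly from its $2L^2$ edges. Let $Q_{i\ell}\in\mathcal Q_\ell$ be the square containing $e_i$, and set
$$q_i=\sum_\ell\operatorname{sgn}\big((R\psi_{Q_{i\ell}})_{e_i}\big)\,\psi_{Q_{i\ell}}.$$
We claim that
$$\sum_{i=1}^J\eta_iq_i\in4K\qquad\text{for all }\eta\in\{-1,1\}^J. \tag{3.8}$$

Let $S$ be a set of pixels with $\beta_i$ boundary edges inside block $i$. Each $\psi_Q$ has mean zero, so replacing $S$ by its complement does not change $|\langle\psi_Q,\mathbf 1_S\rangle|$. Since $\ell$ is dyadic, Lemma 2.1 gives
$$|\langle q_i,\mathbf 1_S\rangle|\le\sum_\ell\min\{\ell,\beta_i^2/\ell\}\le4\beta_i.$$
Moreover, $\sum_i\beta_i\le\|D\mathbf 1_S\|_1$. The coarea formula gives $\langle\sum_i\eta_iq_i,\theta\rangle\le4\|D\theta\|_1$ for every $\theta$, which is (3.8).

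**Step 4. A trace estimate.** Define the random $J\times J$ matrix $M$ by $M_{ii'}=(Rq_{i'})_{e_i}$. By (3.7),
$$\mathbb E\operatorname{tr}M=\frac1{2L^2}\sum_\ell\sum_{Q\in\mathcal Q_\ell}\sum_{e\in Q}|(R\psi_Q)_e|\ge\frac{c_1kJ}2. \tag{3.9}$$
For each $\ell$, the squares $Q_{1\ell},\dots,Q_{J\ell}$ are distinct. The Cauchy–Schwarz inequality and (3.6) therefore give
$$\mathbb E\|M\|_F^2\le k\sum_\ell\sum_{Q\in\mathcal Q_\ell}\frac{\|R\psi_Q\|_2^2}{2L^2}\le\frac{k^2\Lambda^2J}4. \tag{3.10}$$

Let $\pi$ be the orthogonal projection of $\mathbb R^J$ onto $\{(v_{e_i})_i:v\in W\}$. Its rank is at most $j$. By (3.5) and (3.8), every sign vector $\eta$ satisfies $\|(I-\pi)M\eta\|_2^2\le16\Lambda^2J$. Averaging over $\eta$ gives $\|(I-\pi)M\|_F\le4\Lambda\sqrt J$. Hence
$$\operatorname{tr}M=\operatorname{tr}((I-\pi)M)+\operatorname{tr}(\pi M)\le4\Lambda J+\sqrt j\,\|M\|_F.$$
Taking expectations and using (3.9), (3.10) and $jk^2\le J$, we obtain $c_1kJ/2\le9\Lambda J/2$. Thus $\Lambda\ge c_1k/9$, which proves the upper bound.

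**Step 5. A matching construction.** By (3.3), it suffices to find a linear map $\Pi$ into $\operatorname{ran}B^T$ such that $D^T\Pi=D^T$ and $\|\Pi\|_\infty$ is at most a constant times the required logarithm.

First consider, on a periodic grid of any side $N\ge4$,
$$\Pi=DD^\dagger=\int_0^\infty De^{-uD^TD}D^T\,du.$$
The heat kernel on $\mathbb Z$ is a unimodal probability vector with maximum at most $C(1+u)^{-1/2}$. Its first difference therefore has $\ell_1$ norm at most $C(1+u)^{-1/2}$. Taking products and periodizing gives the same bound for both convolution kernels of $De^{-uD^TD/2}$. Consequently,
$$\|De^{-uD^TD}D^T\|_\infty\le\frac C{1+u}.$$
The nonzero eigenvalues of $D^TD$ are at least $16/n$. Thus the integral over $u\ge n\log n$ has spectral norm at most $n^{-16}$, and hence $\ell_\infty$ operator norm at most $1$. It follows that
$$\|DD^\dagger\|_\infty\le C\log N. \tag{3.11}$$
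This proves the assertion about (1.4), and the lower bound in (3.4) for $j<2N$.

For $j\ge2N$, choose a power of two $L$ with $2n/j\le L<4n/j$. Then $2\le L\le N$. Divide the image into blocks of side $L$. Let $Z$ consist of the fields that are gradients inside each block and are arbitrary on the remaining $2n/L$ edges. Then
$$\dim Z=n-n/L^2+2n/L\le n-1+j.$$
Let $\Pi$ be the orthogonal projection onto $Z$. Since $\operatorname{ran}D\subset Z$, we have $D^T\Pi=D^T$.

To compute $\Pi$ inside one block, reflect the field to a periodic grid of side $2L$, with zeros on the edges crossing the mirrors. Apply $DD^\dagger$ there and restrict to the block. This gives the projection because the periodic potential is mirror symmetric and so solves the Neumann problem on the block. By (3.11), $\|\Pi\|_\infty\le C\log(2L)$. Taking $B$ to be a sufficiently small positive multiple of $\Pi$ completes the proof. ∎

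Thus the factor $1/\log n$ persists even when $n^{0.99}$ rows are added to $B$. Restoring a fixed positive fraction of the contrast on every image requires, for large $n$, a number of extra rows proportional to $n$.

The extremal image in Theorem 3.1 depends on $B$ and need not have a sparse gradient. A bias of the largest possible order already occurs with four gray levels.

**Proposition 3.2.** *If $\operatorname{rank}B\le n$, there is an image $\theta$ with values in $\{\pm\frac12,\pm\frac32\}$ such that, for $\theta^*=t\theta$ and every $\lambda>0$,*
$$\liminf_{t\to\infty}\frac1n\|\mathbb E\hat\theta-\theta^*\|_2^2\ge\frac{\lambda^2}{20}.$$

*Proof.* An extreme point $v$ of $\ker B\cap[-1,1]^{2n}$ has at least $\dim\ker B\ge n$ coordinates equal to $\pm1$. Split the edges into four perfect matchings: the horizontal edges by the parity of their column, and the vertical edges by the parity of their row. One matching $\mathcal M$ satisfies $\sum_{e\in\mathcal M}|v_e|\ge n/4$.

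Let $a$ be a $\pm1$ checkerboard coloring of the dominoes of $\mathcal M$. Let $b$ take the two values $\pm\frac12$ on each domino, with $(Db)_ev_e=|v_e|$ for $e\in\mathcal M$. All differences of $b+a$ and $b-a$ have modulus at least $1$. Their signs agree on $\mathcal M$ and are opposite elsewhere. For one of these two images $\theta$, we therefore have
$$\|D\theta\|_1-\|D\theta-v\|_1=\langle\operatorname{sgn}D\theta,v\rangle\ge n/4.$$
Since $\|\theta\|_2^2=5n/4$, the claim follows from (2.4), (3.1) and the Cauchy–Schwarz inequality. ∎

By comparison, (2.2) shows that the squared bias of TV never exceeds $16\lambda^2$ per pixel.

## 4. How much accuracy can be lost

### 4.1. A staircase image

**Theorem 4.1.** *There is an image $\theta^\circ$, constant on each column and with range of order $N$, such that the following hold for $\theta^*=t\theta^\circ$ and every $t\ge\sigma$.*

*(i) With probability at least $1-Ce^{-cn}$, simultaneously for all $\lambda>0$ and all $\gamma\in[\sigma/t,1]$, every minimizer of (1.2) with the design (1.4) satisfies*
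$$\frac1n\|\hat\theta-\theta^*\|_2^2\ge c\,\big(\min\{\max\{\lambda,\sigma\},\gamma t\}\big)^2\ge c\sigma^2. \tag{4.1}$$

*(ii) For every $\lambda\ge\sigma n^{1/4}$, TV satisfies $\mathrm{MSE}_0(\lambda,\theta^*)\le C\lambda^2/n$.*

The idea is as follows. On a rising staircase, the field $s$ in (2.2) equals $1$, so TV does not distort the interior steps. Under (1.4), the field $z$ is a gradient and sums to zero along every row. It cannot equal $1$ on a staircase that fills most of the row. Where $|z|<1$, it responds to variations in the step heights and amplifies them.

*Proof.* **Step 1. The construction.** Index the columns by $x\in\mathbb Z_N$, let $|x|$ be the cyclic distance to $0$, and put $b=N/8$. In this step, all images and fields depend only on $x$, and all fields vanish on vertical edges. Edge $x$ joins columns $x$ and $x+1$. Such a field lies in $\operatorname{ran}D$ exactly when its entries sum to zero.

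Define $w$ by $\min w=0$ and
$$(Dw)(x)=\begin{cases}1,&|x|\ge b,\\0,&0<|x|<b,\\-(N-2b+1),&x=0.\end{cases}$$
Then $\|w\|_2\le n$ and $\frac32n\le\|Dw\|_1\le2n$. Define three fields:
$$\begin{aligned}
s_0(x)&=\min\{1,\ 2|x|/b-1\},\\
z_0(x)&=-1+\tfrac85\min\{1,\ (|x|/b-1)_+\},\\
\xi(x)&=\tfrac18(-1)^x\,\mathbf 1_{\{3b\le x<5b\}}.
\end{aligned}$$
Both $z_0$ and $\xi$ sum to zero, and $z_0=3/5$ on the support of $\xi$. Set
$$g=D^Tz_0,\qquad h=D^T\xi,\qquad\theta^\circ=w+h.$$
Direct calculation gives
$$\|D^Ts_0\|_2=8,\qquad\|g\|_2=32/5,\qquad N/9\le\|h\|_2\le N/8. \tag{4.2}$$
The support of $h$ is disjoint from those of $g$ and $D^Ts_0$, and $\langle h,w\rangle=\langle\xi,Dw\rangle=0$.

The field $Dh$ is bounded by $1/2$ and supported where $Dw=1$. Hence $s_0\in\partial\|\cdot\|_1(D\theta^*)$, and on every edge
$$t|Dh|\le|D\theta^*|,\qquad t|Dw|\le2|D\theta^*|. \tag{4.3}$$

Let $v$ be the field equal to $1$ on all horizontal edges. It lies in $\ker D^T=\ker B$. The field $Dw-v$ is nonpositive, sums to $-n$, and is supported where $z_0=-1$. Since $z_0\perp v$, formula (2.4) gives
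$$T_B(w)=\langle g,w\rangle=n. \tag{4.4}$$

**Step 2. The enhancement at the true image.** Put
$$q^*=\operatorname{proj}_{\lambda K_B}(\gamma\theta^*),\qquad\alpha=\min\{\lambda,\gamma t\},\qquad\bar q=\lambda g+\alpha h.$$
The field $z_0+(\alpha/\lambda)\xi$ is a gradient bounded by $1$, so $\bar q\in\lambda K_B$. By (4.4), $\langle w,\bar q-q^*\rangle\ge0$. The variational inequality for the projection therefore implies
$$\langle\gamma th-q^*,\bar q-q^*\rangle\le0. \tag{4.5}$$
Thus $q^*$ lies in the ball with diameter $[\gamma th,\bar q]$, and
$$\|q^*\|_2\le2\gamma t\|h\|_2+\lambda\|g\|_2\le tN/4+7\lambda. \tag{4.6}$$

Since $\langle q^*,\bar q-q^*\rangle\le\|\bar q\|_2^2/4$, inequality (4.5) also gives
$$\langle q^*,h\rangle\ge\alpha\|h\|_2^2-\frac{\lambda^2\|g\|_2^2+\alpha^2\|h\|_2^2}{4\gamma t}.$$
If $\lambda\le\gamma tN/64$, then $\lambda^2\le\alpha\gamma t(N/64)^2$. By (4.2), this yields $\lambda^2\|g\|_2^2\le\alpha\gamma t\|h\|_2^2$. Consequently,
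$$\langle q^*,h\rangle\ge\frac\alpha2\|h\|_2^2\ge\frac{\alpha n}{162}\qquad\text{if }\lambda\le\gamma tN/64. \tag{4.7}$$

**Step 3. Control of the subgradient.** By Gaussian and chi-squared tail bounds, with probability at least $1-Ce^{-cn}$,
$$\frac{\sigma N}2\le\|\varepsilon\|_2\le2\sigma N,\qquad|\langle\varepsilon,h\rangle|\le10^{-4}\sigma n,\qquad|\langle\varepsilon,w\rangle|\le10^{-4}\sigma Nn. \tag{4.8}$$
This event does not depend on $\lambda$ or $\gamma$. We work on it for the rest of (i).

With $s,z$ from (2.2), write
$$\Delta=\hat\theta-\theta^*,\qquad p=\lambda D^Ts,\qquad p_0=\lambda D^Ts_0,\qquad q=\lambda D^Tz.$$
By (2.2), (2.5) and the nonexpansiveness of projections,
$$\varepsilon-\Delta=p-q,\qquad\|q-q^*\|_2\le\|\Delta\|_2. \tag{4.9}$$
Consider the Bregman distance
$$G=\langle p_0-p,\theta^*\rangle=\lambda\sum_e|(s_0-s)_e|\,|(D\theta^*)_e|.$$
From (4.3),
$$|\langle p-p_0,h\rangle|\le G/t,\qquad|\langle p-p_0,w\rangle|\le2G/t. \tag{4.10}$$

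Since $\langle p-p_0,\hat\theta\rangle\ge0$, we have $G\le\langle p-p_0,\Delta\rangle$. By (4.9), $\langle q-q^*-\Delta,\Delta\rangle\le0$. Using (4.2), (4.6), (4.8) and $\sigma\le t$, we conclude that
$$G\le\langle\varepsilon+q^*-p_0,\Delta\rangle\le(3tN+15\lambda)\|\Delta\|_2. \tag{4.11}$$

**Step 4. Three ranges of $\lambda$.** If $\lambda\le\sigma/32$, then (2.3) and (4.8) give
$$\|\Delta\|_2\ge\|\varepsilon\|_2-8\lambda N\ge\sigma N/4.$$

If $\sigma/32<\lambda\le\gamma tN/64$, then $\sigma\le32\alpha$. Pair the identity $q^*=p-\varepsilon+\Delta+(q^*-q)$ with $h$. Since $\langle p_0,h\rangle=0$, relations (4.7)–(4.11) yield
$$\frac{\alpha n}{162}\le\frac Gt+10^{-4}\sigma n+2\|h\|_2\|\Delta\|_2\le4N\|\Delta\|_2+0.0032\,\alpha n.$$
Thus $\|\Delta\|_2\ge c\alpha N$.

If $\lambda>\gamma tN/64$, then $\sigma N<64\lambda$. We have $\langle p_0,w\rangle=\lambda\|Dw\|_1\ge\frac32\lambda n$, whereas $\langle q,w\rangle\le\lambda n$ by (4.4). Therefore
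$$\frac{\lambda n}2\le\langle p_0-p,w\rangle+\langle\varepsilon-\Delta,w\rangle\le\frac{\lambda n}4+\Big(6N+\frac{30\lambda}t+n\Big)\|\Delta\|_2.$$
It follows that $\|\Delta\|_2\ge c\min\{\lambda,tn\}\ge c\gamma tN/64$. The three cases prove (4.1).

**Step 5. The TV estimator.** We use the subdifferential distance bound of Oymak and Hassibi [19], which here has a short proof. Let $s_1$ be any field on the vertical edges with $\|s_1\|_\infty\le1$. Then $s_0+s_1\in\partial\|\cdot\|_1(D\theta^*)$, so TV maps the data $\theta^*+\lambda D^T(s_0+s_1)$ to $\theta^*$. A proximal map is nonexpansive. Hence the TV estimate $u$ satisfies
$$\|u-\theta^*\|_2\le8\lambda+\|\varepsilon-\lambda D^Ts_1\|_2. \tag{4.12}$$

We choose $s_1$ column by column. Let $\varepsilon'\in\mathbb R^N$ be the noise in one column, and let $P_i$ average over the $2^i$ dyadic intervals of length $N2^{-i}$. Call level $i$ *good* if all partial sums of $\varepsilon'-P_i\varepsilon'$ are bounded in modulus by $\lambda$. The finest level is always good.

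Within each interval, these partial sums are samples of a Brownian bridge. Since $\lambda^2\ge\sigma^2N$, the usual bound on its maximum gives
$$\mathbb P(i\text{ is not good})\le2^{i+1}\exp(-2^{i+1}).$$
Let $I$ be the first good level. Its partial sums define an admissible $s_1$ with $\lambda D^Ts_1=\varepsilon'-P_I\varepsilon'$ on this column. Since $\mathbb E\|P_i\varepsilon'\|_2^4\le3\cdot4^i\sigma^4$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|P_I\varepsilon'\|_2^2\le\sigma^2+\sqrt3\,\sigma^2\sum_{i\ge1}2^i\big(2^ie^{-2^i}\big)^{1/2}\le C\sigma^2.$$
Summing over the columns in (4.12), we obtain $\mathbb E\|u-\theta^*\|_2^2\le C(\lambda^2+\sigma^2N)\le2C\lambda^2$. ∎

Fix $\gamma\in(0,1)$ and take $t=\sigma/\gamma$. The CNC-TV cost is then strongly convex. Nevertheless, for every $\lambda$ its error is at least a constant times that of the raw data, while TV with $\lambda=\sigma n^{1/4}$ has mean squared error $O(\sigma^2n^{-1/2})$.

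The example also limits any improvement of (2.6). For any $\lambda\ge\sigma$, take $t=\lambda/\gamma$. Since $\|D\theta^*\|_1=t\|Dw\|_1\le2tn$, inequality (4.1) gives, with high probability,
$$\|\hat\theta-\theta^*\|_2^2\ge c\gamma\lambda\|D\theta^*\|_1.$$

### 4.2. The largest possible loss

**Theorem 4.2.** *For every $B$, $\lambda>0$ and $\theta^*$, whether or not (1.2) is convex,*
$$\mathrm{MSE}_B(\lambda,\theta^*)\le625\,n\,\mathrm{MSE}_0(\lambda,\theta^*).$$
*Conversely, let $n\ge C$ and $\gamma\in(0,1]$. There are $\lambda$ and $\theta^*$ for which the design (1.4) satisfies*
$$\mathrm{MSE}_B(\lambda,\theta^*)\ge c\,n\,\mathrm{MSE}_0(\lambda,\theta^*).$$

*Proof.* The second statement follows from Theorem 4.1 with $\lambda=\gamma t=\sigma n^{1/4}$.

For the first, we may assume that $\theta^*$ has mean zero, because adding a constant to $y$ shifts all stationary points by that constant. Let $u$ be the TV estimate, and put
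$$a=\|\theta^*\|_2,\qquad r^2=\mathbb E\|u-\theta^*\|_2^2,\qquad r_B^2=\mathbb E\|\hat\theta-\theta^*\|_2^2.$$
The images $u$ and $y$ have the same mean, so $r\ge\sigma$. By (2.3),
$$r_B\le\sigma N+\min\{8\lambda N,\ a+\sigma N\}. \tag{4.13}$$
If $a\le2Nr$, this gives $r_B\le4Nr$.

Suppose that $a>2Nr$. Lemma 2.1 and the coarea formula give $\|Pu\|_2\le\|Du\|_1$. Together with (2.2), this yields
$$\frac{\lambda a}2\le\lambda(a-r)\le\lambda\,\mathbb E\|Du\|_1=\mathbb E\langle y-u,u\rangle\le\sigma Nr+ar\le\frac{3ar}2.$$
Hence $\lambda\le3r$, and (4.13) gives $r_B\le25Nr$. ∎

### 4.3. Free boundaries

Theorem 4.1 uses cycles that wrap around the image. Two adjacent staircases rising in opposite directions create the same obstruction without periodicity. In this subsection, $D$ is the difference matrix of $\{0,\dots,N-1\}^2$ with free boundary. Formulas (2.1)–(2.4) and (3.2) hold with the same proofs.

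**Proposition 4.1.** *There is an image $\theta$ such that, for every $\lambda>0$ and every $B$ with $\ker B=\ker D^T$,*
$$\liminf_{t\to\infty}\mathrm{MSE}_B(\lambda,t\theta)\ge\frac{\lambda^2}{64},\qquad\sup_{t>0}\mathrm{MSE}_0(\lambda,t\theta)\le2\sigma^2+\frac{72\lambda^2}n.$$
*In particular, the ratio is at least $cn$ for the design (1.4) when $\lambda\ge\sigma N$ and $t$ is sufficiently large.*

*Proof.* Let $a(x_2)=1$ for $x_2\ge N/2$ and $a(x_2)=-1$ otherwise. Let $\chi$ be the indicator of the odd columns between $N/4$ and $3N/4$. Define
$$w(x_1,x_2)=a(x_2)\big(1+\min\{(x_1-N/4)_+,\,N/2\}\big),\qquad\theta=w+\tfrac78\chi.$$
If $V$ is the vertical variation of $w$, then $\|Dw\|_1=V+n/2$.

For $1\le i\le N/4$, consider the rectangle bounded by columns $N/4$ and $3N/4$ and rows $N/2-i$ and $N/2-1+i$. Subtract from $Dw$ the unit circulation around this rectangle that agrees with $Dw$ on its horizontal sides. This lowers the horizontal $\ell_1$ norm by $N$ and raises the vertical norm by at most $2(2i-1)$. Circulations lie in $\ker B$, so summing over $i$ in (2.4) gives
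$$T_B(w)\le V+3n/8.$$
On the other hand, the gradient of $\chi+a/2$ is bounded by $1$. Pairing it with $D\theta$ gives
$$T_B(\theta)\ge V+7n/16.$$

Fix $\varepsilon$ and let $t\to\infty$. By (3.2) and $\langle z,Dw\rangle\le T_B(w)$, we have $\liminf\langle z,D\chi\rangle\ge n/16$. Since $\hat\theta/t\to\theta$, eventually $s=a(x_2)$ on the support of $D\chi$, and then $\langle s,D\chi\rangle=0$. Equation (2.2) and Fatou's lemma for bounded variables yield
$$\liminf_{t\to\infty}\langle\mathbb E\hat\theta-t\theta,\chi\rangle\ge\lambda n/16.$$
As $\|\chi\|_2=N/2$, the first inequality follows.

For TV, define $s_0$ on the horizontal and vertical edges starting at $(x_1,x_2)$ by, respectively,
$$a(x_2)\min\Big\{1,\frac{4(x_1+1)}N,\frac{4(N-1-x_1)}N\Big\}\qquad\text{and}\qquad1-\Big|\frac{2(x_2+1)}N-1\Big|.$$
Then $s_0\in\partial\|\cdot\|_1(D\theta)$ and $\|D^Ts_0\|_\infty\le6/N$. As in (4.12), $\|u-t\theta\|_2\le\|\varepsilon\|_2+6\lambda$, which gives the second inequality. ∎

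## 5. Conclusions

For two-dimensional images, convexity of the CNC-TV cost does not ensure an improvement over TV. In the worst case and at large contrast, no solution of (1.3) restores more than a fraction $C/\log n$ of the lost contrast. The pseudo-inverse solution attains this order, but it can also multiply the mean squared error at a given $\lambda$ by a factor of order $n$, the largest possible for any matrix.

These are worst-case statements, and they do not conflict with the favorable experiments in [1]. Our staircase has a growing dynamic range, and Theorem 4.1(i) requires $\gamma\ge\sigma/t$. Some such restriction is necessary, since $\gamma\to0$ recovers TV. We have not determined the largest loss for images of bounded range at a fixed noise level, or for isotropic TV.
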